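\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\br}{\underline{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{Lower Bounds for Calculating Minimal and Pseudo Annihilating
Polynomials of Matrices with a Known Characteristic Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tajima, Ohara and Terui calculate the minimal annihilating polynomials of
the unit vectors for an $n\times n$ matrix from the factorization of its
characteristic polynomial $\chi$. We prove lower bounds for this problem
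for algebraic computation trees in characteristic zero. If $\chi$ has a
squarefree divisor of degree between $\alpha n$ and $(1-\alpha)n$, with
$\alpha>0$ fixed, then finding the polynomial of a single unit vector with
probability $2/3$ needs $\Omega(n^\omega)$ operations, where $\omega$ is
the exponent of matrix multiplication. The same bound follows for pseudo
annihilating polynomials. Over an algebraically closed field, finding the
polynomials of all unit vectors without error needs $\Omega(n^\omega)$
operations for every $\chi$. In both results the exponent is optimal.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The minimal annihilating polynomial of a vector $\bm v$ for a square matrix
$A$ is the monic polynomial $\pi$ of least degree with $\pi(A)\bm v=\bm 0$.
Those of the unit vectors are the starting point of exact methods for
eigenvectors and generalized eigenspaces \citep{tot2018b,tot2022}.

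\citet{tot2018a} calculate them in two stages, assuming that the
characteristic polynomial $\chi$ is given with its $q$ distinct irreducible
factors. The first stage uses one random projection, in the manner of
\citet{wie1986}, to find candidates called pseudo annihilating polynomials.
It takes $O(n^3\max\{1,\log q\})$ operations. The second stage verifies and
corrects the candidates, and can take on the order of $n^4$ operations. By
way of the Frobenius form \citep{npv2024}, both costs can be lowered to
$O(n^{\omega+\eta})$ for every $\eta>0$, where $\omega$ is the exponent of
matrix multiplication. One may hope for more, since this route makes no use
of knowing $\chi$, and since the first stage is allowed to err.

Lower bounds in terms of matrix multiplication are known for the
determinant \citep{bs1983}, for kernels and related problems
\citep{bkl1991}, for membership tests in the special linear group and in
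determinantal varieties \citep{lic1990,bkl1993}, and for all non-zero
polynomials in determinantal ideals \citep{and2022}. Two obstacles prevent
their direct use here. The determinant and the rank are constant on a
similarity class, and a squarefree $\chi$ determines that class. Moreover,
one cannot expect every polynomial which vanishes on the inputs with a
given answer to be expensive. For the matrices used below, whether a given
linear factor occurs in the answer is decided with $O(n^2)$ operations.

We show that the exponent $\omega$ nevertheless cannot be lowered, for
algebraic computation trees over any field of characteristic zero. Let
$\chi$ have a squarefree divisor of degree between $\alpha n$ and
$(1-\alpha)n$, with $\alpha>0$ fixed. Our main result states that
$\Omega(n^\omega)$ operations are needed merely to decide, with error
probability $1/3$, whether one fixed divisor of $\chi$ annihilates one
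fixed unit vector. This covers $n$ distinct known eigenvalues, as well as
two irreducible factors of degree $n/2$ over $\mathbb Q$. The proof has two
ingredients. One is a family of matrices with prescribed characteristic
polynomial in which a matrix product is hidden. The other is a choice of
weights from the Newton polyhedron of a test, which makes the derivatives
of the test reveal that product modulo many irreducible factors at once. We
also show that, over an algebraically closed field, algorithms which treat
all unit vectors and never err need $\Omega(n^\omega)$ operations for every
$\chi$. There, certification can be this expensive even on a class of
matrices for which the first stage takes $O(n^2)$ operations.

Section~\ref{sec:model} fixes the notation and the model, and records the
upper bound. Section~\ref{sec:cert} treats algorithms which never err.
Section~\ref{sec:family} constructs the hard matrices, and
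Section~\ref{sec:main} proves the main result.

\section{The minimal annihilating polynomials and computation trees}
\label{sec:model}

Throughout, $\K$ is a field of characteristic zero and $E$ is an identity
matrix. Fix a monic polynomial
\[
\chi=f_1^{m_1}\cdots f_q^{m_q}\in\K[\lambda]
\]
of degree $n$, where the $f_p$ are distinct monic irreducible polynomials
of degrees $d_p$. For $A\in\K^{n\times n}$ with $\chi_A=\chi$, write
$\pi_A$ for the minimal polynomial and $\pi_{A,j}=\prod_pf_p^{r_{j,p}}$ for
the minimal annihilating polynomial of the unit vector $\bm e_j$. As in
\citet{tot2018a}, calculating $\pi_{A,j}$ means finding the exponents
$r_{j,p}$.

Put $g_p=\chi/f_p^{m_p}$. Then $r_{j,p}$ is the least $i\ge0$ with
$g_p(A)f_p(A)^i\bm e_j=\bm 0$. The \emph{pseudo annihilating polynomial}
$\pi'_{A,j,\bm u}$ for a row vector $\bm u$ is obtained by taking instead
the least $i$ with $\bm u\,g_p(A)f_p(A)^i\bm e_j=0$. The two polynomials
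agree unless one of at most $\deg\pi_{A,j}$ non-zero linear forms vanishes
at $\bm u$. Hence, for $\bm u$ uniform in $\{1,\dots,M\}^n$,
\begin{equation}
\label{eq:prob}
\Pr[\pi'_{A,j,\bm u}\ne\pi_{A,j}]\le(\deg\pi_{A,j})/M .
\end{equation}

The following upper bound is a routine consequence of known results.

\begin{prop}
\label{prop:upper}
For every $\eta>0$, all of $\pi_{A,1},\dots,\pi_{A,n}$ can be calculated
deterministically with $O(n^{\omega+\eta})$ operations in $\K$.
\end{prop}
\begin{proof}
If matrices can be multiplied with $O(n^\theta)$ operations, $\theta>2$,
then a matrix $S$ with $S^{-1}AS$ in Frobenius form can be found
deterministically with $O(n^\theta(\log\log n)^2)$ operations
\citep[Corollary~5.2]{npv2024}. Let $\phi_i$ be the invariant factors. The
$j$-th column of $S^{-1}$ represents an element $(v_i)_i$ of
$\bigoplus_i\K[\lambda]/(\phi_i)$, and $\pi_{A,j}$ is the least common
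multiple of the polynomials $\phi_i/\gcd(\phi_i,v_i)$. The exponents are
read from the degrees of $\gcd(\pi_{A,j},f_p^{m_p})$. Since
$\sum\deg\phi_i=\sum d_pm_p=n$, fast polynomial arithmetic along binary
trees does this with $n(\log n)^{O(1)}$ operations for each $j$.
\end{proof}

\begin{defn}
A \emph{computation tree} over $\K$ is a finite rooted tree whose leaves
carry answers. An internal node either applies one of $+,-,\times,/$ to two
operands, or branches on whether an operand is zero. If $\K$ is ordered, it
may also branch on the sign. Operands are inputs, constants of $\K$ or
earlier results. Divisors are tested beforehand, so that no division by
zero occurs. The \emph{cost} is the largest number of internal nodes on a
path. The \emph{multiplicative cost} counts only multiplications and
divisions, omitting those by constants.

A \emph{randomized tree} is a finite family of trees with positive
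probabilities, and its costs are the maxima over the family. It is
\emph{certified} if, on each admissible input, every tree returns the right
answer or ``failure'', and some tree does not fail.
\end{defn}

The trees may depend on $\chi$ in any way, so all precomputation with
$\chi$ is free. Deterministic algorithms give certified trees, and so do
Las Vegas algorithms stopped after twice their expected running time.

We regard a tensor as a list of matrices of the same size. Its rank over a
field is the least number of rank-one matrices whose span contains the
list. Let $\langle a,b,c\rangle$ be the tensor of the product of an
$a\times b$ and a $b\times c$ matrix. Its border rank $\br(a,b,c)$ is the
least $r$ such that it lies in the Zariski closure of the complex tensors
of rank at most $r$. It is monotone in $a,b,c$. The exponent $\omega$ is
the same for all fields of characteristic zero, and
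\begin{equation}
\label{eq:bini}
\br(a,a,a)\ge a^\omega
\end{equation}
(\citealp{bin1980}; see \citealp[Chapters~15 and 20]{bcs1997}).

\begin{lem}
\label{lem:border}
Let $L$ be a field of characteristic zero. A tensor
$\langle a,b,c\rangle+O(\eps)$ with entries in $L[[\eps]]$ has rank at
least $\br(a,b,c)$ over $L((\eps))$.
\end{lem}
\begin{proof}
Let $r$ be its rank. The closure above is defined by the polynomials over
$\mathbb Q$ which vanish identically on sums of $r$ rank-one tensors. They
vanish on the given tensor, and hence on its value at $\eps=0$.
\end{proof}

Tensors will arise from programs by differentiation. Let $\mathbb L\supset
\K$ be a field with two finite families $(\partial'_i)$, $(\partial''_j)$
of $\K$-linear derivations. For $u\in\mathbb L$, let $\partial'u$ be the
column vector $(\partial'_iu)$, let $\partial''u$ be the row vector
$(\partial''_ju)$, and let $Du$ be the matrix
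$(\partial'_i\partial''_ju)$. Then
\begin{equation}
\label{eq:leibniz}
D(uv)=u\,Dv+v\,Du+\partial'u\,\partial''v+\partial'v\,\partial''u .
\end{equation}
The next lemma is a form of the standard comparison between multiplicative
cost and rank.

\begin{lem}
\label{lem:chain}
Let a straight-line program of multiplicative cost $T$ calculate rational
functions $G_1,\dots,G_r$, and let no divisor vanish at the point
$a=(a_i)$ over $\mathbb L$. Then the $\mathbb L$-span of at most $2T$
rank-one matrices contains all the matrices
\[
D\bigl(G_j(a)\bigr)-\sum_i\frac{\partial G_j}{\partial a_i}(a)\,Da_i,
\qquad j=1,\dots,r .
\]
\end{lem}
\begin{proof}
For each counted step $w=uv$ or $u=w/v$, take the matrices
$\partial'u\,\partial''v$ and $\partial'v\,\partial''u$. By
\eqref{eq:leibniz}, modulo their span, $D$ obeys the rules of first-order
differentiation at every step of the program. The claim follows by
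induction on the steps.
\end{proof}

Finally we need the usual generic path of a tree. For tuples of
indeterminates $y$ and $t$, let
\[
\cO=\{P/Q\mid P,Q\in\K[y,t],\ Q(y,0)\ne0\}=\K(y)[t]_{(t)} .
\]
This is a local ring whose maximal ideal $\fm$ is generated by $t$.

\begin{lem}
\label{lem:path}
Let $a(y,t)$ be an input with entries in $\K[y,t]$, and let finitely many
trees be given. There are a point $y^*$ over $\K$ and $U\in\K[y,t]$ with
$U(y^*,0)\ne0$ such that, in each tree, the path followed by $a(y^*,0)$ has
the following properties.
\begin{enumerate}
\item Its operations can be executed on $a(y,t)$ in $\cO$, with only units
as divisors. We call the tested values which lie in $\fm$ the
\emph{equations} of the tree.
\item If there are no sign tests, every point over $\K$ at which $U\ne0$
and all the equations vanish follows this path. With sign tests, the same
holds among the points $(y^*,\delta t_0)$ with $t_0$ fixed and $|\delta|$
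sufficiently small.
\end{enumerate}
\end{lem}
\begin{proof}
Consider all initial segments of paths which can be executed on $a(y,t)$
with only units as divisors. Write each of their operands and results as
$P/Q$ with $Q(y,0)\ne0$. Let $U$ be the product of all the $Q$ and of all
those $P$ with $P(y,0)\ne0$, and choose $y^*$ with $U(y^*,0)\ne0$. Such a
value is non-zero at $(y^*,0)$ if and only if it is a unit. Property~1
follows by induction along the path. Where $U\ne0$, all values are defined
and the units are non-zero. A polynomial in $\delta$ with non-zero constant
term keeps its sign for small $|\delta|$. This gives property~2.
\end{proof}

\section{Lower bound for certified calculation}
\label{sec:cert}

In this section $\K$ is algebraically closed. We reduce the verification of
a matrix product to our problem. The lower bound for that verification is
of the kind studied by \citet{lic1990}, and we claim no novelty for it. We
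include a proof, which passes to a nearby level set as in \citet{bur2004}.

\begin{prop}
\label{prop:verify}
A certified randomized tree which decides whether $XY=Z$ for
$X,Y,Z\in\K^{\ell\times\ell}$ has multiplicative cost
$T\ge\frac12\br(\ell,\ell,\ell)$.
\end{prop}
\begin{proof}
Put $N=\ell^2$, $y=(X,Y)$ and $t=Z-XY$. Apply Lemma~\ref{lem:path} and take
a tree which does not fail at $(y^*,0)$. It answers ``yes'' there, so every
common zero of its equations with $U\ne0$ has $t=0$. By the
Nullstellensatz, the equations generate an $\fm$-primary ideal of $\cO$.
Since $\dim\cO=N$ and $\K$ is infinite, so do $N$ suitable $\K$-linear
combinations $\Phi=(\Phi_1,\dots,\Phi_N)$ of them: choose each one outside
the minimal primes of the ideal generated by its predecessors.

Let $L$ be an algebraic closure of $\K(y)$. Then $\Phi$ is a morphism from
a neighbourhood of $0$ in $L^N$ to $L^N$ with an isolated zero at $0$. In
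characteristic zero, its critical values lie in a proper closed subset
$\Delta$ of $L^N$. Choose $\gamma\in\K^N\setminus\Delta$. The $N$ equations
$\Phi(t)=\delta\gamma$ in the $N+1$ unknowns $(t,\delta)$ have an
irreducible curve of solutions through the origin. On this curve $\delta$
is not constant, because the zero of $\Phi$ is isolated. The line $L\gamma$
meets $\Delta$ in finitely many points, so the Jacobian determinant of
$\Phi$ is not identically zero on the curve. Parametrizing a branch at the
origin, we obtain $t(\eps)\in\eps L[[\eps]]^N$ and $\mu\ge1$ with
\[
\Phi(t(\eps))=\eps^\mu\gamma,\qquad
\det\frac{\partial\Phi}{\partial t}(t(\eps))\ne0 .
\]

Let $\partial'$ and $\partial''$ be the derivatives in the entries of $X$
and of $Y$, extended to $L$ and then coefficientwise to $L((\eps))$. Apply
Lemma~\ref{lem:chain} to the program for $\Phi$ at $(X,Y,Z^*)$, where
$Z^*=XY+t(\eps)$. The operator $D$ annihilates the entries of $X$, $Y$ and
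$\eps^\mu\gamma$, and $\partial\Phi/\partial Z=\partial\Phi/\partial t$ is
invertible. Hence all $DZ^*_{ij}$ lie in the span of $2T$ rank-one
matrices. They form a tensor $\langle\ell,\ell,\ell\rangle+O(\eps)$, and
Lemma~\ref{lem:border} applies.
\end{proof}

\begin{thm}
\label{thm:cert}
Let $\K$ be algebraically closed of characteristic zero, let $\chi$ be any
monic polynomial of degree $n\ge11$, and put $\ell=\lfloor n/11\rfloor$. A
certified randomized tree which calculates $\pi_{A,1},\dots,\pi_{A,n}$ for
all upper triangular $A$ with $\chi_A=\chi$ has multiplicative cost at
least $\frac12\br(\ell,\ell,\ell)\ge\frac12\ell^\omega$.
\end{thm}
\begin{proof}
We construct an upper triangular $M$, with entries affine in $X,Y,Z$, such
that $\chi_M$ is a fixed divisor of $\chi$ and the $\pi_{M,j}$ determine
whether $XY=Z$. The direct sum of $M$ and a constant diagonal matrix then
serves as $A$, and Proposition~\ref{prop:verify} gives the bound.

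\textbf{Case 1}: some root $\beta$ has multiplicity at least $4\ell$. Put
\[
M=\beta E+\begin{pmatrix}0&X&E&0\\0&0&0&Y\\0&0&0&-Z\\0&0&0&0\end{pmatrix}.
\]
The upper right block of $(M-\beta E)^2$ is $XY-Z$, and the other blocks
are zero. Thus $XY=Z$ if and only if every $\pi_{M,j}$ divides
$(\lambda-\beta)^2$.

\textbf{Case 2}: all multiplicities are less than $4\ell$. Collect distinct
roots greedily into two disjoint groups, each of total multiplicity in
$[\ell,5\ell)$. The remaining roots have total multiplicity at least
$\ell$. So there are diagonal matrices $\Lambda_0,\Lambda_1,\Lambda_2$ of
order $\ell$ with disjoint spectra whose characteristic polynomials divide
$\chi$. Put
\[
M=\begin{pmatrix}\Lambda_0&\Lambda_0X-X\Lambda_1&-Z\\
0&\Lambda_1&Y\\0&0&\Lambda_2\end{pmatrix},
\]
and let $W$ be the unique solution of $\Lambda_0W-W\Lambda_2=XY-Z$. The
matrix $S=(E\;\;X\;\;W)$ satisfies $SM=\Lambda_0S$. Its kernel is therefore
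invariant under $M$, with characteristic polynomial
$\chi_{\Lambda_1}\chi_{\Lambda_2}$, and $S\bm e_j=\bm 0$ if and only if
$\pi_{M,j}$ is prime to $\chi_{\Lambda_0}$. This holds for all $j>2\ell$ if
and only if $W=0$, that is, $XY=Z$.
\end{proof}

\begin{rem}
\label{rem:three}
Take $n=3\ell$ and $\Lambda_i=iE$ in Case~2. All these matrices are
similar, with minimal polynomial $\lambda(\lambda-1)(\lambda-2)$. Their
pseudo annihilating polynomials are read from the zero entries of the three
vectors $\bm u(A-iE)(A-i'E)$, $0\le i<i'\le2$, with $O(n^2)$ operations. By
\eqref{eq:prob} with $9n$ sample values, they are all correct with
probability at least $2/3$. Certified calculation still needs
$\frac12(n/3)^\omega$ operations. Degree three is the smallest for which
this reduction is possible. If $\pi_A$ is known and has degree at most two,
then $\pi_{A,j}=\pi_A$ unless $\bm e_j$ is an eigenvector, which is seen
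from the $j$-th column by zero tests.
\end{rem}

\begin{rem}
The proof uses correctness on all inputs over $\K$. For integer inputs, a
matrix product can be verified deterministically with $O(n^2)$ unit-cost
operations \citep{kw2014}. With bounded error, the same is true over any
field \citep{fre1979}. The main result therefore needs another source of
hardness.
\end{rem}

\section{Hard matrices with a prescribed characteristic polynomial}
\label{sec:family}

From now on $\K$ is any field of characteristic zero. Let
\begin{equation}
\label{eq:split}
\chi=\varphi\psi,\qquad\varphi=f_1\cdots f_s,\qquad
k=\deg\varphi\ge2,\qquad m=\deg\psi\ge4,
\end{equation}
after renumbering the factors. Thus $\varphi$ is squarefree, while $\psi$
is arbitrary and need not be prime to $\varphi$. Put
$\ell=\lfloor(m-1)/3\rfloor$ and
\[
\cR=\K[\lambda]/(\varphi)=L_1\times\dots\times L_s,\qquad
L_p=\K[\lambda]/(f_p).
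\]
We identify $\cR$ with $\K^k$ by the basis $1,\lambda,\dots,\lambda^{k-1}$.
Let $F$ be the matrix of multiplication by $\lambda$ on $\cR$.

\begin{defn}
\label{defn:family}
The parameters are a matrix $C=(c_{ab})$ of order $\ell$, polynomials
$z_1,\dots,z_\ell$ of degree less than $\ell$, and elements
$x_1,\dots,x_{m-1},t$ of $\cR$. Write $y=(x,C,z)$, and write $t_p$ for the
component of $t$ in $L_p$. Define monic polynomials $h_i$ of degree $i$ by
\begin{equation}
\label{eq:h}
\begin{aligned}
h_i&=\lambda^i&&(0\le i\le\ell),\\
h_{\ell+a}&=\lambda^{\ell+a}+z_a&&(1\le a\le\ell),\\
h_{2\ell+a}&=\lambda h_{2\ell+a-1}+\sum_{b=1}^{\ell}c_{ab}h_{\ell+b}
&&(1\le a\le\ell),\\
h_i&=\lambda h_{i-1}&&(3\ell<i<m).
\end{aligned}
\end{equation}
Define $H=(H_{ij})_{0\le i,j<m}$ by
$\lambda h_i\equiv\sum_jH_{ij}h_j\pmod\psi$. Let $B$ be the $k\times m$
matrix with columns
\[
b_0=t-\sum_{j=1}^{m-1}x_jh_j,\qquad b_j=x_j\quad(1\le j<m),
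\]
taken in $\cR$, and put
\[
A(y,t)=\begin{pmatrix}F&B\\0&H\end{pmatrix}.
\]
\end{defn}

Since the $h_i$ are monic, all entries are polynomials in the coordinates
of $y$ and $t$. The matrix $H$ is lower Hessenberg with ones on the
superdiagonal, and
\begin{equation}
\label{eq:hyman}
(\lambda E-H)\,(h_0,\dots,h_{m-1})^{\mathsf T}=(0,\dots,0,\psi)^{\mathsf T}.
\end{equation}
This is the recurrence of Hyman's method \citep[see][]{wil1965}, used here
to prescribe the characteristic polynomial.

\begin{expl}
For $\psi=\lambda^4$ we have $\ell=1$, $h_2=\lambda^2+z$ and
$h_3=(\lambda+c)h_2$. Then
\[
H=\begin{pmatrix}0&1&0&0\\-z&0&1&0\\0&0&-c&1\\-z^2&0&z-c^2&c\end{pmatrix}.
\]
Only the last row, which keeps $\chi_H$ fixed, is not affine in the
parameters.
\end{expl}

\begin{lem}
\label{lem:family}
The matrix $A=A(y,t)$ satisfies $\chi_A=\chi$ and
\[
\pi_{A,n}=\psi\prod_{p:\,t_p\ne0}f_p .
\]
If $\varphi$ and $\psi$ are coprime, then $A$ is similar to the companion
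matrix of $\chi$. If $\varphi$ divides $\psi$, then $\pi_A=\pi_{A,n}$.
\end{lem}
\begin{proof}
The transpose of $H$ represents multiplication by $\lambda$ on
$\K[\lambda]/(\psi)$. This gives $\chi_A=\varphi\psi$ and the assertion on
the coprime case. Let $\lambda$ act on $\K^n$ by $A$, so that $\cR$ is a
submodule, and let $\bm u_0,\dots,\bm u_{m-1}=\bm e_n$ be the last $m$ unit
vectors. Then $b_j=\lambda\bm u_j-\sum_iH_{ij}\bm u_i$, and
\eqref{eq:hyman} gives
\[
t=\sum_jh_jb_j=\sum_i\Bigl(\lambda h_i-\sum_jH_{ij}h_j\Bigr)\bm u_i
=\psi(A)\bm e_n .
\]
By the Hessenberg shape, $\bm e_n$ generates the quotient module
$\K^n/\cR$. Hence $\psi$ divides $\pi_{A,n}$, and $\pi_{A,n}/\psi$ is the
minimal annihilating polynomial of $t$. Finally, $\K^n$ is generated by
$\cR$ and $\bm e_n$, so $\pi_A$ is the least common multiple of $\varphi$
and $\pi_{A,n}$.
\end{proof}

The product $\bigl(\sum_bc_{ab}z_b\bigr)_a$ occurs in the polynomials
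$h_i$. We next show that the entries of $A(y,t)$ themselves have mixed
derivatives of small rank. Let $\mathbb L$ be an extension of $\K(y)$ with
derivations $\partial'$ and $\partial''$ which extend the derivatives in
the entries of $C$ and in the coefficients of the $z_b$, respectively. They
act coefficientwise on $\mathbb L[\lambda]$ and on $\cR\otimes\mathbb L$.

We use interpolation in the following form. If $\xi$ is a column and
$\zeta$ is a row over $\mathbb L[\lambda]$ with $\deg(\xi\zeta)<d$, then
the coefficients of $\xi\zeta$ lie in the span of the $d$ matrices
$\xi(i)\zeta(i)$, $1\le i\le d$, which have rank at most one.
Multiplication by a scalar polynomial and reduction modulo a polynomial
keep the coefficients in this span. In particular, a product $\xi\zeta$
over $\cR\otimes\mathbb L$ needs at most $2k$ rank-one matrices.

\begin{lem}
\label{lem:cheap}
Let $t\in\cR\otimes\mathbb L$ be annihilated by all these derivations. Then
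the matrices $Da$, for all entries $a$ of $A(y,t)$, lie in the span of at
most $2k\ell+(\ell+2m)m$ rank-one matrices.
\end{lem}
\begin{proof}
With $z_0=0$, we have
$\lambda h_{\ell+a-1}=h_{\ell+a}+(\lambda z_{a-1}-z_a)$ for
$1\le a\le\ell$, and the bracket has degree at most $\ell$. Together with
\eqref{eq:h}, this shows that all rows of $H$ but the last are affine in
$(C,z)$. So only $b_0$ and the entries $\eta_j=H_{m-1,j}$ contribute.

By \eqref{eq:h},
\[
Dh_j=\sum_{b=1}^{\ell}\xi_{jb}\,\partial''z_b,\qquad
\xi_{jb}=\sum_{1\le a\le\min\{\ell,\,j-2\ell\}}
\lambda^{j-2\ell-a}\,\partial'c_{ab}.
\]
Thus $Db_0=-\sum_b\bigl(\sum_jx_j\xi_{jb}\bigr)\partial''z_b$ is a sum of
$\ell$ products over $\cR\otimes\mathbb L$, which needs at most $2k\ell$
matrices.

Applying $D$ to $\sum_j\eta_jh_j=\lambda h_{m-1}-\psi$, we get
\[
\sum_jh_j\,D\eta_j
=\sum_b\Bigl(\lambda\xi_{m-1,b}-\sum_j\eta_j\xi_{jb}\Bigr)\partial''z_b
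-\sum_j\bigl(\partial'\eta_j\,\partial''h_j
+\partial'h_j\,\partial''\eta_j\bigr).
\]
The right side is a sum of $\ell+2m$ products of degree less than $m$, so
it needs at most $(\ell+2m)m$ matrices. The $h_j$ form a basis of the
polynomials of degree less than $m$. Hence each $D\eta_j$ is an
$\mathbb L$-linear combination of the coefficients of the right side.
\end{proof}

\section{Lower bound for calculating pseudo annihilating polynomials}
\label{sec:main}

By Lemma~\ref{lem:family}, $\psi(A)\bm e_n=\bm 0$ holds if and only if
$t=0$. If $f_p=\lambda-\beta$, then $t_p=\sum_jb_j(\beta)h_j(\beta)$ is
calculated from the entries of $A$ with $O(n^2)$ operations by
\eqref{eq:hyman}. A lower bound must therefore use the fact that a test is
sensitive to many components of $t$. We use $\cO$ and $\fm$ for the
coordinates of $y$ and $t$.

\begin{defn}
An element $\Gamma\in\fm$ \emph{detects} the index $p$ if it remains
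non-zero when all components of $t$ other than $t_p$ are set to zero.
\end{defn}

\begin{expl}
Let all $f_p$ be linear and let $\Gamma=t_1+t_2^2+\dots+t_s^s$. This
detects every index, but its part of lowest degree is the cheap function
$t_1$. If $t_p$ is given the weight $s!/p$, then all terms have the same
weight and no index is lost.
\end{expl}

Such weights always exist. Let $\sigma_p$ denote a generic element of
$L_p$, with $d_p$ new indeterminates as coordinates.

\begin{lem}
\label{lem:weights}
Let $\Gamma\in\fm$ detect all indices in a non-empty set $I$. There are
positive integers $w_p$ $(p\in I)$ and $\mu$ such that, for
$t^*=\sum_{p\in I}\eps^{w_p}\sigma_p$,
\begin{equation}
\label{eq:initial}
\Gamma(y,t^*)=\eps^\mu\bigl(\Gamma_0+O(\eps)\bigr)
\quad\text{in }\K(y,\sigma)[[\eps]],
\end{equation}
where $\Gamma_0\in\K(y)[\sigma]$ has positive degree in $\sigma_p$ for
every $p\in I$.
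\end{lem}
\begin{proof}
Write $\Gamma=P/Q$ with $Q(y,0)\ne0$, and set $t_p=0$ for $p\notin I$. To
each monomial of $P$ attach the vector of its degrees in the blocks of
variables $t_p$, $p\in I$. Let $\Sigma$ be the finite set of these vectors.
It does not contain $0$, because $\Gamma\in\fm$. It meets every coordinate
axis, because $\Gamma$ detects every $p\in I$. Hence the polyhedron
\[
\{w\in\mathbb R^I\mid w\cdot\nu\ge1\text{ for all }\nu\in\Sigma\}
\]
is non-empty and consists of positive vectors. Take a rational point $w$ of
it which minimizes $\sum_pw_p$. For each $p$, some $\nu\in\Sigma$ has
$w\cdot\nu=1$ and $\nu_p>0$, since otherwise $w_p$ could be decreased.

Let $P_0$ be the sum of the terms of $P$ with $w\cdot\nu=1$. Multiply $w$
by a common denominator $\mu$. Then \eqref{eq:initial} holds with
$\Gamma_0=P_0(y,\sigma)/Q(y,0)$.
\end{proof}

\begin{prop}
\label{prop:core}
Let a straight-line program of multiplicative cost $T$ calculate a rational
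function $G$ of the entries of an $n\times n$ matrix. Assume that it can be
executed on $A(y,t)$ with only units of $\cO$ as divisors, and that
$\Gamma=G(A(y,t))$ lies in $\fm$ and detects all indices in a non-empty set
$I$. Then
\[
6T+3n^2\ge\br(\ell,\ell,\kappa),\qquad
\kappa=\min\Bigl\{\ell,\sum_{p\in I}d_p\Bigr\}.
\]
\end{prop}
\begin{proof}
First we recover the $h_j$ approximately from the gradient of $G$. Since
$\varphi$ is squarefree, the trace form of $\cR$ is non-degenerate, and the
$L_p$ are mutually orthogonal for it. For a function of a variable $v$
ranging over $\cR$, define the $\cR$-valued gradient $\nabla_v$ by
requiring the derivative in a direction $u\in\cR$ to be
$\operatorname{Tr}(u\nabla_v)$. Let $\gamma_j$ be the gradient of $G$ with
respect to the $j$-th column of the upper right block, evaluated at
$A(y,t)$. The matrices $F$ and $H$ do not depend on $x$ or $t$, so the
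chain rule gives
\begin{equation}
\label{eq:grad}
\nabla_t\Gamma=\gamma_0,\qquad
\nabla_{x_j}\Gamma=\gamma_j-h_j\gamma_0\quad(1\le j<m).
\end{equation}

Take $t^*$ from Lemma~\ref{lem:weights}, and from now on evaluate at
$t=t^*$ in $\mathbb L=\K(y,\sigma)((\eps))$. All derivatives in $y$ and
$\sigma$ act coefficientwise. Differentiating \eqref{eq:initial} in $x_j$
and in $\sigma_p$, and using \eqref{eq:grad}, we obtain
\[
\gamma_j-h_j\gamma_0=O(\eps^\mu),\qquad
(\gamma_0)_p=\eps^{\mu-w_p}\bigl(\nabla_{\sigma_p}\Gamma_0+O(\eps)\bigr)
\quad(p\in I),
\]
where $(\gamma_0)_p$ is the component in $L_p\otimes\mathbb L$. In
characteristic zero, Lemma~\ref{lem:weights} implies
$\nabla_{\sigma_p}\Gamma_0\ne0$. The ring $L_p\otimes\K(y,\sigma)$ is a
field, because $f_p$ stays irreducible over a purely transcendental
extension. Put $\cR_I=\K[\lambda]/(\prod_{p\in I}f_p)$. It follows that
$\gamma_0$ is invertible in $\cR_I\otimes\mathbb L$. Since all $w_p$ are
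positive, we have there
\begin{equation}
\label{eq:v}
v_j:=\gamma_j/\gamma_0=h_j+O(\eps)\qquad(1\le j<m).
\end{equation}

Next we count rank-one matrices, with $D$ as in Lemma~\ref{lem:cheap}. By
the theorem of \citet{bs1983}, all partial derivatives of $G$ are
calculated with multiplicative cost $3T$. The program, obtained by reverse
differentiation \citep{mor1985}, uses only the original divisors, so it can
be executed at $A(y,t^*)$. By Lemmas~\ref{lem:chain} and~\ref{lem:cheap},
the coefficients of all $D\gamma_j$ lie in the span of
$6T+2k\ell+(\ell+2m)m$ rank-one matrices. By \eqref{eq:leibniz},
\[
Dv_j=\gamma_0^{-1}\bigl(D\gamma_j-v_j\,D\gamma_0
-\partial'\gamma_0\,\partial''v_j-\partial'v_j\,\partial''\gamma_0\bigr),
\]
so each $Dv_j$ needs at most $4k$ further matrices. Hence the coefficients
of $Dv_{2\ell},\dots,Dv_{3\ell}$ lie in the span of at most
\[
6T+2k\ell+(\ell+2m)m+4k(\ell+1)\le6T+6km+3m^2\le6T+3n^2
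\]
rank-one matrices.

Lastly, by \eqref{eq:h} and \eqref{eq:v}, this span contains the
coefficients of
\[
D(v_{2\ell+a}-\lambda v_{2\ell+a-1})
=D\Bigl(\sum_bc_{ab}z_b\Bigr)+O(\eps),\qquad a=1,\dots,\ell,
\]
taken in the monomial basis of $\cR_I$. Keep only the coefficients of
$1,\lambda,\dots,\lambda^{\kappa-1}$. In these matrices, keep only the
columns belonging to the coefficients of
$1,\lambda,\dots,\lambda^{\kappa-1}$ in the $z_b$. Since
$\kappa\le\dim\cR_I$, these monomials are unchanged by reduction. The
resulting tensor is $\langle\ell,\ell,\kappa\rangle+O(\eps)$, and
Lemma~\ref{lem:border} gives the claim.
\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
Let $\K$ be a field of characteristic zero, possibly ordered. Let
$\varphi,\psi\in\K[\lambda]$ be monic of degrees $k\ge2$ and $m\ge4$, with
$\varphi$ squarefree. Put $n=k+m$ and $\ell=\lfloor(m-1)/3\rfloor$. Suppose
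that a randomized tree decides whether $\psi(A)\bm e_n=\bm 0$, correctly
with probability at least $2/3$, for each matrix $A$ of
Definition~\ref{defn:family}; all of these have $\chi_A=\varphi\psi$. Then
its multiplicative cost $T$ satisfies
\begin{equation}
\label{eq:main}
6T+3n^2\ge\br\bigl(\ell,\ell,\min\{\ell,\lceil k/3\rceil\}\bigr).
\end{equation}
If $\alpha n\le k\le(1-\alpha)n$ with $\alpha>0$ fixed, then its cost is
$\Omega(n^\omega)$, with a constant depending only on $\alpha$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:path} to $A(y,t)$ and put $A^*=A(y^*,0)$. For each
tree, let $I$ be the set of indices detected by at least one of its
equations.

Fix $p\le s$. The class of $\varphi/f_p$ is a non-zero element of $\cR$
whose only non-zero component is in $L_p$. Choose $\delta\ne0$ with
$U(y^*,\delta\varphi/f_p)\ne0$, sufficiently small if there are sign tests,
and put $A_p=A(y^*,\delta\varphi/f_p)$. By Lemma~\ref{lem:family}, the
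right answers for $A^*$ and $A_p$ differ. With probability at least $1/3$,
the tree is right on both. If $p\notin I$, both inputs follow the same
path. Therefore $\Pr[p\in I]\ge1/3$.

By linearity of expectation, some tree has $\sum_{p\in I}d_p\ge k/3$.
Consider the $\K$-linear combinations of its equations. For each $p\in I$,
those which do not detect $p$ form a proper subspace. Since $\K$ is
infinite, one combination detects every $p\in I$. It is calculated along
the path of $A^*$ with multiplicative cost at most $T$.
Proposition~\ref{prop:core} now gives \eqref{eq:main}.

It remains to absorb the term $3n^2$. Let $T'\ge T$ be the cost. For
$0\le i<k$ and $0\le j\le\ell$, add $\lambda^i$ to the column $b_j$ of
$A^*$. This changes one entry and gives a matrix of the family with
$t=\lambda^{i+j}$. This $t$ is non-zero, because $\varphi$ is squarefree of
degree at least two. So the entry is read on the path of $A^*$ with
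probability at least $1/3$. A node reads at most two entries, whence
\[
T'\ge k(\ell+1)/6\ge km/18\ge\alpha^2n^2/18 .
\]
Both $\ell$ and $k/3$ are at least $\alpha n/3-1$. For $n\ge6/\alpha$,
\eqref{eq:bini} and \eqref{eq:main} therefore yield
$(6+54/\alpha^2)\,T'\ge(\alpha n/3-1)^\omega$.
\end{proof}

\begin{thm}
\label{thm:pseudo}
Let $\K$ have characteristic zero, and fix $\alpha>0$. Let $\chi$ be monic
of degree $n$ with a squarefree divisor $\varphi\in\K[\lambda]$ such that
$\alpha n\le\deg\varphi\le(1-\alpha)n$. On the matrices with $\chi_A=\chi$,
each of the following tasks needs cost $\Omega(n^\omega)$:
\begin{enumerate}
\item finding $\pi_{A,n}$, or only its degree, with probability at least
$2/3$;
\item finding the pseudo annihilating polynomial $\pi'_{A,n,\bm u}$ from
$A$ and $\bm u$;
\item if $\varphi^2$ divides $\chi$, finding $\pi_A$ with probability at
least $2/3$.
\end{enumerate}
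If $\varphi$ is prime to $\chi/\varphi$, the first two bounds hold even
when $A$ is known to be similar to the companion matrix of $\chi$.
\end{thm}
\begin{proof}
Take $\varphi$ monic and $\psi=\chi/\varphi$. By Lemma~\ref{lem:family}, on
the matrices $A(y,t)$ we have $\psi(A)\bm e_n=\bm 0$ if and only if
$\deg\pi_{A,n}=m$. So Theorem~\ref{thm:main} applies to the first task. A
tree for the second task, with $\bm u$ drawn from $\{1,\dots,3n\}^n$,
solves the first by \eqref{eq:prob}. The remaining assertions follow from
the last two statements of Lemma~\ref{lem:family}.
\end{proof}

\begin{rem}
For $\alpha\le1/3$, the hypothesis holds whenever $\sum_pd_p\ge\alpha n$
and $\max_pd_p\le(1-\alpha)n$. Indeed, either one factor has degree at
least $\alpha n$, or we may multiply distinct factors until the degree
first reaches $\alpha n$. Some hypothesis is necessary, since for
irreducible $\chi$ every $\pi_{A,j}$ equals $\chi$.
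\end{rem}

\begin{rem}
Let $\K=\mathbb Q$ and $\chi\in\mathbb Z[\lambda]$, and assume that there
are no sign tests. Then $y^*$ and $\delta$ can be chosen integral, and the
proof of Theorem~\ref{thm:main} uses correctness only on integer matrices.
Their entries may be large.
\end{rem}

\begin{rem}
For $\psi=\varphi$, the matrix $A(y,t)$ is diagonalizable over the
algebraic closure if and only if $t=0$. Thus, for every squarefree
$\varphi$ of degree $n/2$, testing this property with error probability
$1/3$ needs cost $\Omega(n^\omega)$ even when $\chi_A=\varphi^2$ is known.
\end{rem}

\section{Concluding remarks}
\label{sec:concl}

Proposition~\ref{prop:upper} and Theorem~\ref{thm:pseudo} determine the
exponent of the problem of \citet{tot2018a} whenever $\chi$ has a
squarefree divisor of degree between $\alpha n$ and $(1-\alpha)n$. It is
$\omega$, and it stays $\omega$ if only one unit vector is treated and
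errors are allowed. Over an algebraically closed field,
Theorem~\ref{thm:cert} gives the same exponent for certified calculation
with every $\chi$. If $\omega>2$, Remark~\ref{rem:three} also shows that,
over such a field, certification can cost polynomially more than finding
the candidates.

We have not determined the cost with bounded error when $\chi$ has no such
divisor, for instance when $\chi=\lambda^n$. The proof of
Proposition~\ref{prop:core} inverts $\gamma_0$ in each field $L_p$
separately, and this step fails over $\K[\lambda]/(\lambda^k)$. All our
bounds count field operations on dense matrices. They do not address bit
complexity or sparse inputs, where the factorization of $\chi$ may still
bring savings.

\end{document}
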